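# SHARP GUARANTEES FOR RESTRICTED-SUPPORT WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The restricted-support Wasserstein barycenter (RSWB) problem selects $k$ corpus items to carry an entropic barycenter of $B$ ranker distributions. Let $R$ be the cost oscillation divided by the total regularization. Recent work shows that the induced set function has submodularity ratio at least $e^{-2R}$, which gives a greedy guarantee that decays exponentially in $R$. We determine the worst-case submodularity ratio exactly: it is $e^{-R(1-1/s)}$ when $s$ items are added. Exponential decay is therefore inherent to this analysis. We then show that it is not inherent to the problem. For the same objective and baseline, a deterministic polynomial-time algorithm has ratio $(1-o(1))\ln\ln m/\ln m$, where $m=\min\{B,2R+4\}$. With up to 19 rankers the ratio is at least $1/9$, for every cost and every regularization, including none. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the asymptotic ratio is optimal in each of $B$ and $R$, including its leading constant.

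## 1 INTRODUCTION

Rank fusion merges the outputs of several retrieval models into one short list. Anonymous (2026) turns each ranker into a distribution over the corpus and retrieves the support of a $k$-sparse, doubly regularized Wasserstein barycenter (Agueh & Carlier, 2011; Chizat, 2025). The central theorem of that paper, Theorem 5, says that the value $F(S)$ of a support $S$ is monotone with submodularity ratio at least $e^{-2R}$. Here $R=\delta/(\lambda+\tau)$, where $\delta$ is the cost oscillation and $\lambda,\tau$ are the regularizers. Its guarantees for exact and index-based greedy selection both rest on this theorem.

**Limitations of prior work and the challenge** The resulting approximation ratio is at most $e^{-2R}$, or about $2\cdot10^{-9}$ at $R=10$. Yet large $R$ is the regime in which the geometry of the corpus matters most. For a single input distribution, related transport objectives are submodular and no such loss occurs (Gurumoorthy et al., 2021; Chanda et al., 2026; Guo et al., 2026). In a barycenter, each selected item must receive the same mass from all rankers. This constraint can make items nearly useless individually and valuable together.

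### 1.1 OUR CONTRIBUTIONS

**The exact submodularity ratio** We improve $e^{-2R}$ to $e^{-R(1-1/s)}$, where $s$ is the number of added items. The new bound is optimal for every $R$ and $s$ (Theorem 4).

**Support selection without exponential loss** We round a concave relaxation to obtain ratio $(1-o(1))\ln\ln m/\ln m$, with $m=\min\{B,2R+4\}$ (Theorem 6). At $R=10$, the ratio is at least $1/10$ for any number of rankers. For six rankers, as in the experiments of Anonymous (2026), it is at least $1/9$ for any $R$.

**Matching hardness** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the leading constant cannot be improved, even for metric costs (Theorem 8). The greedy algorithm falls well short of this threshold: its ratio can be below $4/B$ (Proposition 7).

## 2 PRELIMINARIES

**Notations** We fix the query and omit it. The corpus is $D=[N]$, and $\Delta_S$ is the set of distributions supported in $S\subseteq D$. An instance consists of distributions $\mu_1,\dots,\mu_B\in\Delta_D$, positive weights $\beta_r$ summing to one, a cost $C\in\mathbb R_{\ge0}^{N\times N}$, regularizers $\lambda,\tau\ge0$, and a budget $k\ge2$. We put
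$$a=\lambda+\tau,\qquad \delta=\max C-\min C,\qquad R=\delta/a,$$
with $R=\infty$ if $a=0$. Let $\phi(x)=-x\ln x$ and $\mathrm{Ent}(p)=\sum_i\phi(p_i)$.

**Definition 1** (RSWB set function). Let $\Pi(p,\mu)$ be the set of couplings with row marginal $p$ and column marginal $\mu$. Define
$$W(p)=\sum_{r=1}^B\beta_r\min_{\pi\in\Pi(p,\mu_r)}\sum_{i,y}\pi[i,y]\Big(C[i,y]+\lambda(\ln\pi[i,y]-1)\Big)-\tau\,\mathrm{Ent}(p).$$
For nonempty $S$, let $F(S)=-\min_{p\in\Delta_S}W(p)$. This function is monotone.

**Definition 2** (Submodularity ratio; Das & Kempe, 2011). For disjoint nonempty $L,A\subseteq D$, let
$$\gamma(L,A)=\frac{\sum_{j\in A}\big(F(L\cup\{j\})-F(L)\big)}{F(L\cup A)-F(L)},\qquad 0/0:=1 .$$

**Definition 3** (Approximation ratio). Let $\{o\}$ be a best singleton. Put $f(S)=F(S)-F(\{o\})$ and $f^*=\max_{1\le|S|\le k}f(S)$. An algorithm has *ratio* $\alpha$ if, given a rational instance and $\varepsilon>0$, it returns $S$ with $|S|\le k$ and $f(S)\ge\alpha f^*-\varepsilon$. Polynomial time means polynomial in the input length and $\log(1/\varepsilon)$. A randomized algorithm must succeed with probability at least $2/3$.

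This is the baseline of Anonymous (2026, Proposition 24), which gives the greedy algorithm the ratio
$$1-(1-\gamma/k)^{k-1}\le\gamma,\qquad\gamma=e^{-2R}.\tag{1}$$

## 3 PROPOSED APPROACH

**Overview** We first determine how much the submodularity ratio can give. We then round a relaxation that chooses items and transport plans together, and finally show that this rounding is asymptotically optimal. Proofs are in Appendix C.

### 3.1 Exact set theoretic characterization of $F$

The function $e^{F(S)/a}$ is a minimum of additive set functions, indexed by a convex set of dual vectors. We average the optimal dual vectors of the sets $L\cup\{j\}$ to obtain a certificate for $L\cup A$. This compares the individual gains with the joint gain directly, whereas the earlier proof bounds them separately and loses $e^R$ in each bound.

**Theorem 4** (Exact submodularity ratio). Let $a>0$. For all disjoint nonempty $L,A$ with $|A|=s$,
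$$\gamma(L,A)\ \ge\ e^{-R(1-1/s)}.$$
For every $0<R<\infty$ and $s\ge2$, the right side equals the infimum of $\gamma(L,A)$ over all instances and pairs with these parameters. The infimum is unchanged if we require $B=s$ and $\lambda,\tau>0$.

The greedy analysis only uses sets with $|A|\le k$. Hence (1), and the end-to-end bound of Anonymous (2026, Theorem 7), hold with $\gamma=e^{-R(1-1/k)}$. On the other hand, the submodularity ratio can approach $e^{-R/2}$ with just two rankers, so a guarantee free of exponential loss needs a different argument.

### 3.2 Support selection by relaxation and rounding

**Profiles and plans** A *column* is a pair $c=(r,y)$ with $\mu_r[y]>0$. Put
$$\omega_c=\beta_r\mu_r[y],\qquad u_{ic}=C[o,y]-C[i,y]\in[-\delta,\delta].$$
A *profile* is a vector $\zeta$ with one entry $\zeta_c\in[0,1]$ per column, such that the *mass* $q(\zeta)=\sum_y\mu_r[y]\zeta_{(r,y)}$ is the same for all $r$. In particular $q(\zeta)=\sum_c\omega_c\zeta_c$. Its value at item $i$ is
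$$v_i(\zeta)=\sum_c\omega_c\big(u_{ic}\zeta_c+\lambda\phi(\zeta_c)\big)+\tau\phi(q(\zeta)).$$
A *plan* on $S$ is a family of profiles $(z_i)_{i\in S}$ with $\sum_iz_i=\mathbf 1$. Substituting $\pi_r[i,y]=\mu_r[y]z_{i,(r,y)}$ in Definition 1 gives
$$f(S)=\max_{\text{plans on }S}\ \sum_{i\in S}v_i(z_i).\tag{2}$$
The entropy terms of a plan total between $0$ and $a\ln|S|$. Since $u_{oc}=0$ and $0\le\phi(1-x)\le x$, every profile satisfies
$$0\le v_o(\mathbf 1-\zeta)\le a\,q(\zeta).\tag{3}$$

**The relaxation** Let $\bar v_i(\zeta)=v_i(\zeta)+a\,q(\zeta)$. Maximizing over numbers $x_i\in[0,1]$ and profiles $\zeta_i$, for $i\neq o$, define
$$U=\max\Big\{\sum_{i\ne o}x_i\bar v_i(\zeta_i)\ :\ \sum_{i\ne o}x_i\le k,\ \ \sum_{i\ne o}x_i\zeta_i\le\mathbf 1\Big\}.\tag{4}$$
By (2) and (3), $U\ge f^*$. In the variables $(x_i,x_i\zeta_i)$ the feasible set is a polytope. The objective is a sum of perspectives of concave functions, so it is concave.

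**Paying for overloaded columns** Rounding $x$ can overuse some columns. There are two ways to repair this. Withdrawing the affected mass from all rankers costs a factor $B$. Rerouting it within the affected ranker costs a factor $O(R)$. The next lemma covers both.

**Lemma 5** (Overload bound). Let $h\ge5$ and $m=\min\{B,2R+4\}$. Let $I\subseteq D\setminus\{o\}$, and let $(\zeta_i)_{i\in I}$ be profiles with $\bar v_i(\zeta_i)>0$. Add one index $*$ to the columns, set $\zeta_{i*}=q(\zeta_i)$, and write $\Lambda_c(T)=\sum_{i\in T}\zeta_{ic}$. There are efficiently computable numbers $V_i\ge\bar v_i(\zeta_i)$ and $w_{ic}\ge0$, with $\sum_cw_{ic}\le mV_i$, such that every $T\subseteq I$ satisfies
$$h\,f(T\cup\{o\})\ \ge\ \sum_{i\in T}\Big(V_i-\sum_cw_{ic}\,\mathbb 1[\Lambda_c(T)>h]\Big).\tag{5}$$
Both sums over $c$ include $*$.

Let $t(m)$ be the least integer $t\ge4$ with $(t/e)^t\ge mt$. Then $t(m)=(1+o(1))\ln m/\ln\ln m$. With $t=t(m)$ and the coefficients of Lemma 5 for $h=t+1$, define
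$$\Psi(x)=\sum_{i\in I}x_i\Big(V_i-t^{-t}\sum_cw_{ic}\prod_{j\in I\setminus\{i\}}\big(1+(t-1)\zeta_{jc}x_j\big)\Big).\tag{6}$$

**Algorithm 1** Rounded support selection

1. Find $o$ and set $t=t(m)$. If $k\le t+1$, return the best pair $\{o,i\}$.
2. Solve (4). Keep the items $I=\{i:x_i\bar v_i(\zeta_i)>0\}$ and multiply $x$ by $1-1/k$.
3. While two coordinates $x_i,x_j$ are fractional, consider the segment $(x+\mathbb R(e_i-e_j))\cap[0,1]^I$ and move to the endpoint with larger $\Psi$.
4. If one fractional coordinate remains, round it to whichever of $0$ and $1$ gives larger $\Psi$.
5. Return $\{o\}\cup\{i:x_i=1\}$.

**Theorem 6** (Approximation guarantee). For every cost and all $\lambda,\tau\ge0$, Algorithm 1 runs in deterministic polynomial time and has ratio
$$\frac1{t(m)+3}=(1-o(1))\frac{\ln\ln m}{\ln m},\qquad m=\min\{B,\,2R+4\}.$$
The ratio is at least $1/9$ for $m\le19$, and at least $1/10$ for $m\le107$.

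By monotonicity, the output can be padded to exactly $k$ items.

### 3.3 Limits of efficient support selection

**Proposition 7** (Greedy selection is suboptimal). For every $B\ge3$ there is an instance with metric cost and $R=O(B^3\ln B)$ on which the greedy algorithm returns $S$ with $f(S)<4f^*/B$.

**Theorem 8** (Matching hardness). Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and let $\eta>0$.

(a) For every sufficiently large fixed $B$, no randomized polynomial-time algorithm has ratio $(1+\eta)\ln\ln B/\ln B$ on all instances with $B$ rankers.

(b) No randomized polynomial-time algorithm has ratio $(1+\eta)\ln\ln R/\ln R$ on all instances with sufficiently large finite $R$.

Both statements hold for metric costs, uniform weights, $a>0$, and any prescribed rational value of $\lambda/a\in[0,1]$.

## 4 CONCLUSION

The worst-case submodularity ratio of the RSWB set function is exactly $e^{-R(1-1/s)}$. The problem is nevertheless far easier to approximate than this number suggests. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, its approximation threshold is $(1\pm o(1))\ln\ln B/\ln B$ in the number of rankers and $(1\pm o(1))\ln\ln R/\ln R$ in the normalized cost oscillation. One deterministic algorithm attains both.

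# Appendix

## A LIMITATIONS AND FUTURE DIRECTIONS

Theorem 4 is sharp as a function of $R$ and $s$ over general costs. Its extremal instances have $\lambda/\tau\to0$, so a better exponent may hold when $\lambda/\tau$ is fixed and positive. Theorem 8 uses general finite metrics and leaves Euclidean embeddings open. In part (b) of that theorem, $R$ grows with the input size. Algorithm 1 reads the whole corpus and does not replace a sublinear-time index. We report no experiments.

## B RELATED WORKS

**Optimal transport and subset selection** The closest work is Anonymous (2026), from which we take the problem and the entropy decomposition in Lemma 9. Gurumoorthy et al. (2021), Kawano et al. (2021) and Chanda et al. (2026) prove submodularity for transport objectives with one target distribution. Guo et al. (2026) allow a separable convex penalty on the selected weights, again with one target. Proposition 7 and Theorem 8 show that the resulting $1-1/e$ guarantees do not extend to many targets.

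**Sparse barycenters** Borgwardt & Patterson (2019) prove that finding sparse barycenters is NP-hard. Cheng et al. (2026) approximate the total cost of an unregularized Euclidean $k$-sparse barycenter within a constant factor. A bound of that kind gives no ratio in Definition 3, because the available gain can be a small fraction of the total cost.

**Rounding and hardness** Program (4) is a perspective relaxation (Günlük & Linderoth, 2010). The $\ln m/\ln\ln m$ overload of randomized rounding is classical (Raghavan & Thompson, 1987). The first repair in Lemma 5 adapts the alteration method for column-sparse packing (Bansal et al., 2010). We combine pessimistic estimators (Raghavan, 1988) with pipage rounding (Ageev & Sviridenko, 2004), as Harvey & Olver (2014) do. Our reduction uses random partitions in the style of Feige (1998) and degree reduction by sampling as in Trevisan (2001). Related overload problems were shown to be hard by Chuzhoy et al. (2007) and Sandeep (2021).

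## C PROOFS OF ALL TECHNICAL RESULTS

### C.1 ANALYSIS OF THE SET FUNCTION

In this subsection $a>0$ and $Z(S)=e^{F(S)/a}$.

**Lemma 9** (Anonymous, 2026, Lemma 17). The function $G=W+a\,\mathrm{Ent}$ is convex on $\Delta_D$, and $|G(p)-G(p')|\le\frac\delta2\|p-p'\|_1$.

*Proof.* We recall the argument. Up to an additive constant,
$$G(p)=\sum_r\beta_r\min_{\pi\in\Pi(p,\mu_r)}\big\{\langle C,\pi\rangle+\lambda\,\mathrm{KL}(\pi\,\|\,p\otimes\mu_r)\big\}.$$
Convexity follows from the joint convexity of KL. Take a Markov kernel that maps $p$ to $p'$ and moves mass $\frac12\|p-p'\|_1$, and apply it to the rows of an optimal coupling. The cost grows by at most $\delta$ per unit of moved mass. The KL term does not grow, by the data processing inequality. Exchanging $p$ and $p'$ completes the proof. □

**Lemma 10** (Dual representation). Let $\mathcal G$ be the convex set of $g\in\mathbb R^D$ such that $\max g-\min g\le\delta$ and $\langle g,p\rangle\le G(p)$ for all $p\in\Delta_D$. For nonempty $S$,
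$$Z(S)=\min_{g\in\mathcal G}\sum_{i\in S}e^{-g_i/a}.$$

*Proof.* The Gibbs variational formula states that
$$\max_{p\in\Delta_S}\{a\,\mathrm{Ent}(p)-\langle g,p\rangle\}=a\ln\sum_{i\in S}e^{-g_i/a}.\tag{7}$$
It gives $Z(S)\le\sum_{i\in S}e^{-g_i/a}$ for every $g\in\mathcal G$.

For equality, put $\tilde G(x)=\min_{p\in\Delta_D}\{G(p)+\frac\delta2\|x-p\|_1\}$. This is a finite convex function on $\mathbb R^D$ whose subgradients satisfy $\|g\|_\infty\le\delta/2$. By Lemma 9 it agrees with $G$ on $\Delta_D$. Let $p_S$ minimize $\tilde G-a\,\mathrm{Ent}$ on $\Delta_S$. By the subdifferential sum rule, there is $g\in\partial\tilde G(p_S)$ for which $p_S$ attains the maximum in (7). Add a constant to all entries of $g$ so that $\langle g,p_S\rangle=G(p_S)$. The subgradient inequality now gives $g\in\mathcal G$, and (7) equals $F(S)$. □

**Proof of Theorem 4.** *Lower bound.* Put $K=e^{R(1-1/s)}\ge1$. For $j\in A$, let $g^j$ attain the minimum in Lemma 10 for $L\cup\{j\}$. Set
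$$d_j=Z(L\cup\{j\})-Z(L),\qquad\alpha_j=e^{-g^j_j/a}.$$
Then $\sum_{i\in L}e^{-g^j_i/a}=Z(L)+d_j-\alpha_j$. This sum is at least $Z(L)$ by Lemma 10, so $\alpha_j\le d_j$.

Let $\bar g=\frac1s\sum_{j\in A}g^j\in\mathcal G$. By convexity of the exponential,
$$\sum_{i\in L}e^{-\bar g_i/a}\le Z(L)+\frac1s\sum_j(d_j-\alpha_j).$$
For $i\in A$, we have $g^j_i\ge g^j_j-\delta$ for each of the $s-1$ indices $j\ne i$. Hence $\bar g_i\ge\frac1s\sum_jg^j_j-\delta(1-1/s)$, and convexity gives $e^{-\bar g_i/a}\le\frac Ks\sum_j\alpha_j$. By Lemma 10,
$$Z(L\cup A)\le Z(L)+\sum_j\Big(\frac{d_j-\alpha_j}s+K\alpha_j\Big)\le Z(L)+K\sum_jd_j.$$
Bernoulli's inequality yields
$$\frac{Z(L\cup A)}{Z(L)}\le1+K\sum_j\frac{d_j}{Z(L)}\le\prod_j\Big(1+\frac{d_j}{Z(L)}\Big)^K.$$
Taking logarithms proves $\gamma(L,A)\ge1/K$.

*Sharpness.* Take $\lambda=0$, $\tau=a$ and $\delta=aR$. All indices below lie in $\mathbb Z_s$. The corpus consists of disjoint blocks $L_b$ of $n$ items each, a set $A=\{i_j\}_j$, and points $y_{r,b}$. Let $L=\bigcup_bL_b$. Ranker $r$ has weight $1/s$ and is uniform on $\{y_{r,b}\}_b$. The cost is symmetric. It vanishes on the diagonal and between $y_{r,b}$ and each item of $L_b\cup\{i_{b-r}\}$, and it equals $\delta$ elsewhere.

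The uniform distributions on $L$ and on $L\cup A$ can be transported to every ranker at zero cost, and they maximize entropy. Thus
$$F(L)=a\ln(sn),\qquad F(L\cup A)=a\ln(sn+s).$$
Now let $p\in\Delta_{L\cup\{i_j\}}$ put mass $\theta$ on $i_j$. In ranker $r$, the set $L_{j+r}\cup\{i_j\}$ can send at most $1/s$ at zero cost. So the transport cost is at least $\delta\,(p(L_{j+r})+\theta-1/s)$. The average of this bound over $r$ is $\delta\theta(1-1/s)$. By (7), $F(L\cup\{i_j\})\le a\ln(sn+1/K)$. Therefore
$$\gamma(L,A)\le\frac{s\ln\big(1+1/(Ksn)\big)}{\ln(1+1/n)}\le\frac1{Kn\ln(1+1/n)}\ \xrightarrow[n\to\infty]{}\ \frac1K.$$
For fixed $n$, the values of $F$ are continuous in $(\lambda,\tau)$. We may therefore take $\lambda>0$ small and $\tau=a-\lambda$. □

### C.2 ANALYSIS OF THE ROUNDING ALGORITHM

**Proof of Lemma 5.** Write $q_i=q(\zeta_i)$, which is positive. Given $T$, call $c$ *overloaded* if $\Lambda_c(T)>h$. If profiles $(z_i)_{i\in T}$ satisfy $\sum_iz_i\le\mathbf 1$, we can give the remainder to $o$. By (2) and (3),
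$$f(T\cup\{o\})\ge\sum_{i\in T}v_i(z_i).\tag{8}$$
In this proof, sums over $c$ exclude $*$, and terms with a factor $\zeta_{ic}=0$ vanish.

*Case $m=B$.* For $\zeta_{ic}>0$, put
$$b_{ic}=u_{ic}+\lambda\ln(e/\zeta_{ic})+\tau\ln(e/q_i).$$
Then $\bar v_i(\zeta_i)=\sum_c\omega_c\zeta_{ic}b_{ic}$. Since the logarithm is increasing,
$$v_i(z)\ge\sum_{c:\,\zeta_{ic}>0}\omega_cz_cb_{ic}\qquad\text{for every profile }z\le\zeta_i/e.\tag{9}$$

The $B$ measures $y\mapsto\mu_r[y]\zeta_{i,(r,y)}$ all have mass $q_i$. Let $\kappa_i$ be a measure on $D^B$ with these marginals and at most $BN$ atoms. To build it, repeatedly pick a point with remaining mass in each marginal and assign the smallest of those masses to the resulting tuple. For an atom $\mathbf y$, let $b_i(\mathbf y)=\sum_r\beta_rb_{i,(r,y_r)}$. Then $\bar v_i(\zeta_i)=\sum_{\mathbf y}\kappa_i(\mathbf y)b_i(\mathbf y)$. Define
$$V_i=\sum_{\mathbf y}\kappa_i(\mathbf y)\,b_i(\mathbf y)_+,\qquad w_{i,(r,y)}=\sum_{\mathbf y:\,y_r=y}\kappa_i(\mathbf y)\,b_i(\mathbf y)_+,\qquad w_{i*}=0.$$
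We have $V_i\ge\bar v_i(\zeta_i)$ and $\sum_cw_{ic}=BV_i$.

Given $T$, keep only the atoms with $b_i(\mathbf y)>0$ for which no column $(r,y_r)$ is overloaded, and divide their masses by $h$. The new marginals have equal masses, so they define a profile $z_i\le\zeta_i/h$. This profile vanishes on overloaded columns, whence $\sum_{i\in T}z_i\le\mathbf 1$. By (9) and a union bound over the rankers,
$$h\,v_i(z_i)\ge\sum_{\mathbf y\text{ kept}}\kappa_i(\mathbf y)b_i(\mathbf y)\ge V_i-\sum_{c\text{ overloaded}}w_{ic}.$$
With (8), this proves (5).

*Case $m=2R+4$.* Here $a>0$. Define
$$V_i=h\,v_i(\zeta_i/h)=\bar v_i(\zeta_i)+a(\ln h-1)q_i.$$
Since $h\ge5$, we have $V_i\ge\bar v_i(\zeta_i)$ and $aq_i\le2V_i$. Set
$$w_{i*}=V_i,\qquad w_{ic}=\omega_c\zeta_{ic}\big(u_{ic}+\lambda\ln(h/\zeta_{ic})+\delta+\lambda\big)\ge0.$$
Using $\delta+\lambda\le(R+1)a$, we get
$$w_{i*}+\sum_cw_{ic}=2V_i-\tau q_i\ln(h/q_i)+(\delta+\lambda)q_i\le(2R+4)V_i.$$

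If $*$ is overloaded, the right side of (5) is at most zero and the claim follows from monotonicity. Otherwise $\sum_{i\in T}q_i/h\le1$. Start from the vectors $\zeta_i/h$ and set their entries on overloaded columns to zero. Their sum is now at most $\mathbf 1$. In ranker $r$, item $i$ may fall short of mass $q_i/h$. Because $\sum_iq_i/h\le1$, these shortfalls total at most the unassigned mass of $\mu_r$. Fill them arbitrarily from that mass. We obtain profiles $z_i$ of mass $q_i/h$ with $\sum_iz_i\le\mathbf 1$.

Compare $v_i(z_i)$ with $v_i(\zeta_i/h)$. The $\tau$-term is unchanged. Zeroing column $c$ loses
$$h^{-1}\omega_c\zeta_{ic}\big(u_{ic}+\lambda\ln(h/\zeta_{ic})\big).$$
The refill has total $\omega$-weight $h^{-1}\sum_{c\text{ overloaded}}\omega_c\zeta_{ic}$. It loses at most $\delta+\lambda$ per unit, because $u_{ic}\ge-\delta$ and $\phi'\ge-1$ on $(0,1]$. So again $h\,v_i(z_i)\ge V_i-\sum_{c\text{ overloaded}}w_{ic}$, and (8) gives (5). □

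**Proof of Theorem 6.** *Small budgets.* Suppose $k\le t+1$. Let $S^*$ be optimal and let $(z_i)$ be an optimal plan on $S^*\cup\{o\}$. The function $x\mapsto\phi(1-x)$ is concave and vanishes at zero, so it is subadditive. Hence $v_o(z_o)\le\sum_{i\ne o}v_o(\mathbf 1-z_i)$, and
$$f^*\le\sum_{i\in S^*\setminus\{o\}}\big(v_i(z_i)+v_o(\mathbf 1-z_i)\big)\le k\max_if(\{o,i\}).$$
The best pair therefore has ratio at least $1/(t+1)$.

*Large budgets.* Suppose $k\ge t+2$. We use three properties of $\Psi$.

First, let $i\in T$ and $\Lambda_c(T)>t+1$. Then $\sum_{j\in T\setminus\{i\}}\zeta_{jc}>t$. Since $1+(t-1)z\ge t^z$ on $[0,1]$, the corresponding product in (6) is at least $t^t$ at $x=\mathbf 1_T$. Lemma 5 now gives
$$(t+1)\,f(T\cup\{o\})\ge\Psi(\mathbf 1_T).$$

Second, let $x$ solve (4) and put $\bar x=(1-1/k)x$, restricted to $I$. We have $\sum_j\bar x_j\zeta_{jc}\le1$ for every column. Averaging with the weights $\omega_c$ gives the same bound for $c=*$. So each product in (6) is at most $e^{t-1}$ at $\bar x$. By the choice of $t$,
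$$\Psi(\bar x)\ge\Big(1-\frac{me^{t-1}}{t^t}\Big)\sum_{i\in I}\bar x_iV_i\ge\Big(1-\frac1{et}\Big)\Big(1-\frac1k\Big)U.$$

Third, $\Psi$ is multilinear and its coefficients of degree at least two are nonpositive. On the cube, its second derivative along $e_i-e_j$ is thus $-2\partial_i\partial_j\Psi\ge0$. Each move in step 3 therefore does not decrease $\Psi$. It also preserves $\sum_ix_i$ and makes another coordinate integral. Step 4 does not decrease $\Psi$, since $\Psi$ is affine in each coordinate. As $\sum_i\bar x_i\le k-1$, the final vector is $\mathbf 1_T$ with $|T|\le k-1$.

Combining these facts with $et\ge t+3$ and $k\ge t+2$,
$$f(T\cup\{o\})\ge\frac1{t+1}\cdot\frac{t+2}{t+3}\cdot\frac{t+1}{t+2}\,U\ge\frac{f^*}{t+3}.$$
The numerical claims follow from $(6/e)^6>6\cdot19$ and $(7/e)^7>7\cdot107$.

*Running time.* A best singleton minimizes the rational quantity $\sum_{r,y}\beta_r\mu_r[y]C[i,y]$. Programs (2) and (4) maximize explicit concave functions over rational polytopes. The ellipsoid method finds feasible rational solutions within $\varepsilon/2$ of optimal in polynomial time. Formula (6) can be evaluated to any prescribed number of bits in polynomial time. The rounding makes at most $N$ comparisons, and we allow each to lose $\varepsilon/(2N)$. The total additive error is at most $\varepsilon$. □

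### C.3 LOWER BOUNDS

A *packing system* consists of a finite set $I$, rewards $b_i\in(0,1]$, and $B\ge3$ partitions of $I$. Each partition has $H\ge2$ classes, which may be empty. For any set $S$, let
$$P(S)=\max\Big\{\sum_ib_ix_i\ :\ x\in\mathbb R^I_{\ge0},\ \operatorname{supp}x\subseteq S,\ x(K)\le1\text{ for every class }K\Big\}.$$

We associate an RSWB instance with this system. Its corpus consists of $I$, a point $o$, and a point $y_K$ for each of the $BH$ classes. Ranker $r$ has weight $1/B$ and is uniform on the points $y_K$ of partition $r$. The cost is symmetric with zero diagonal, and
$$C[o,y_K]=B+2,\qquad C[i,y_K]=B+2-b_i\quad(i\in K).$$
All other off-diagonal entries equal $2B+2$. Every off-diagonal entry lies in $[B+1,2B+2]$, so $C$ is a metric, and $\delta=2B+2$.

**Lemma 11** (Packing as support selection). In this instance, $\{o\}$ is the unique best singleton. For $1\le|S|\le k$,
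$$Hf(S)\le P(S)+aH\ln k,\qquad Hf(S\cup\{o\})\ge P(S).$$

*Proof.* Formula (2) holds for any reference point, so we may use it with this $o$. Call $\sum_c\omega_cu_{ic}z_{ic}$ the *linear part* of $v_i(z_i)$.

A point $y_K$ has $u\le B+2$ in its own ranker and $u=-B$ in the others. Its linear part per unit of mass is at most $(B+2-B(B-1))/B<0$. A singleton from $I$ has value at most $(1-B(H-1))/H<0$. Singletons have no entropy terms, so $\{o\}$ is the unique best one.

Take a plan on $S$ and put $x_i=Hq(z_i)$ for $i\in S\cap I$, and $x_i=0$ otherwise. In the ranker of a class $K$, the items of $K$ send mass at least $(x(K)-1)_+/H$ to points other than $y_K$. At those points $u=-B\le b_i-B$. So $H$ times the total linear part is at most
$$\sum_ib_ix_i-\sum_K(x(K)-1)_+.$$
Repairing the violated classes one at a time lowers $\sum_ix_i$ by at most $\sum_K(x(K)-1)_+$. Since $b_i\le1$, the display is at most $P(S)$. The entropy terms add at most $a\ln k$ to $f(S)$.

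Conversely, let $x$ be feasible for $P(S)$. Setting $z_{i,(r,y_K)}=x_i\mathbb 1[i\in K]$ gives profiles with $\sum_iz_i\le\mathbf 1$ and $v_i(z_i)\ge b_ix_i/H$. Apply (8). □

**Proof of Proposition 7.** Take an item $0$ of reward $1$, items $1,\dots,B$ of reward $1/2$, and $B$ decoys of reward $1/B$. Partition $r$ consists of $\{0,r\}$ and singletons, so $H=2B$. Let $k=B+1$, and choose $a$ with $1/(4B)\le aH\ln k\le1/(2B)$. Then $R=O(B^3\ln B)$.

By Lemma 11, $P\le Hf\le P+1/(2B)$ on feasible sets containing $o$. Greedy therefore picks $o$ and then item $0$. From then on, a new decoy raises $P$ by $1/B$, while any other single point leaves $P$ unchanged. So greedy picks $B-1$ decoys and ends with $Hf<2$. The set $\{o,1,\dots,B\}$ has $Hf\ge B/2$. □

**Label Cover** An instance is a bipartite graph with edge set $E$, left alphabet $\Sigma$, right alphabet $\Gamma$, and maps $\psi_e:\Sigma\to\Gamma$. A labeling satisfies $e$ if $\psi_e$ sends the left label to the right label. The *value* is the largest fraction of edges that one labeling satisfies.

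**Theorem 12** (Moshkovitz & Raz, 2010). There is an integer $c_0$ with the following property. A 3SAT formula of size $n_0$ and a number $\varepsilon_0\in(0,1/2]$, which may depend on $n_0$, can be converted into a Label Cover instance with $\mathrm{poly}(n_0/\varepsilon_0)$ edges and alphabets of size at most $2^{\varepsilon_0^{-c_0}}$. The time is polynomial in $n_0$ and this alphabet bound. The value is $1$ if the formula is satisfiable, and at most $\varepsilon_0$ otherwise.

**Parameters** From now on $t$ is a large multiple of four. Set $\varepsilon_0=t^{-20}$ and $d=4t^6$, and let
$$\xi=\frac{(40t\ln t)^{-t}}{16t^3},\qquad M=\Big\lceil\frac{t\ln(1+2^{t^{20c_0}})+3}{\xi}\Big\rceil,\qquad B_t=td^2M+1.$$
Then $\ln B_t=(1+o(1))\,t\ln t$.

**Random groups** Replace each left vertex $u$ by $\deg(u)$ copies, called *sites*. Let $X$ be the set of sites and $n=|X|=|E|$. An *item* is a pair $(\chi,\sigma)\in X\times\Sigma$. A *group* is sampled as follows.

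1. Draw a right vertex with probability proportional to its degree.
2. Independently for $j=1,\dots,d$, draw a uniform edge $e_j$ at that vertex and a uniform copy $\chi_j$ of its left endpoint.
3. Draw a uniform function $\theta:\Gamma\to\mathbb Z_d$.

Each $\chi_j$ is uniform on $X$. The group divides the items of its sites into $d$ *cells*. If $j$ is the first position with $\chi_j=\chi$, then $(\chi,\sigma)$ goes to cell $j+\theta(\psi_{e_j}(\sigma))\bmod d$.

**Lemma 13** (Dense sets overload a cell). Suppose the Label Cover value is at most $\varepsilon_0$. Let $(s,\rho)$ be either $(t,1/\ln t)$ or $(t/4,t^{-2})$. Let $T$ be a set of at least $\rho n$ items, with at most $t$ at each site. With probability at least $\xi$, cell $0$ of a random group contains at least $s$ items of $T$.

*Proof.* Let $T_\chi$ be the list of labels of $T$ at site $\chi$, and let $Y=\sum_j|T_{\chi_j}|$. Since $\mathbb EY\ge\rho d$ and $Y\le td$, we have $\Pr[Y\ge\rho d/2]\ge\rho/(2t)$.

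Say that positions $j\ne l$ *collide* if $\psi_{e_j}(T_{\chi_j})$ meets $\psi_{e_l}(T_{\chi_l})$. Consider the following random labeling, in which all vertices choose independently. A left vertex picks a uniform copy and a uniform label from that copy's list. A right vertex picks a uniform incident edge, makes the same kind of choice at its left endpoint, and projects the label. An empty list yields an arbitrary label.

The expected fraction of satisfied edges is at least $\Pr[j,l\text{ collide}]/t^2$, and it is at most $\varepsilon_0$. So the probability of any collision is at most
$$d^2t^2\varepsilon_0/2=8t^{-6}\le\rho/(4t).$$
With probability at least $\rho/(4t)\ge1/(4t^3)$, we therefore have $Y\ge\rho d/2$ and no collision. Fix such an outcome of steps 1 and 2.

Each site with a nonempty list now occurs only once. Each projected label $g\in\Gamma$ comes from a single position $j(g)$, where it has some number $n_g\in[t]$ of preimages in the list. Moreover $\sum_gn_g=Y$. These $n_g$ items enter cell $0$ exactly when $\theta(g)=-j(g)$. These events are independent and have probability $1/d$ each.

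Since $\sum_ww^{-2}<2$, there is $w\in[t]$ such that at least $\rho d/(4w^3)$ labels have $n_g=w$. Keep $Q=\lceil\rho d/(4w^3)\rceil$ of them, and put $\ell=\lceil s/w\rceil$. Then $\ell\le s\le t\le Q\le d$. The probability that exactly $\ell$ of the $Q$ events occur is
$$\binom Q\ell d^{-\ell}\Big(1-\frac1d\Big)^{Q-\ell}\ge\frac14\Big(\frac\rho{4w^3\ell}\Big)^\ell\ge\frac14\,10^{-t}\Big(\frac\rho{4t}\Big)^s.$$
The last step uses $\ell\le2t/w$, which gives $w^{3\ell}\le e^{6t/e}\le10^t$. For both choices of $(s,\rho)$, we have $(\rho/(4t))^s\ge(4t\ln t)^{-t}$. Multiplying by $1/(4t^3)$ gives $\xi$. □

**Proof of Theorem 8.** *Construction.* Let $B\ge B_t$. Sample $Mn$ independent groups. Delete every site that occurs in more than $tdM$ groups. There are at most $dMn$ occurrences in total, so at most $n/t$ sites are deleted. Let $I$ be the set of items at surviving sites, each with reward $1$. Ignore groups with no surviving site.

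Each group shares a surviving site with fewer than $td^2M$ other groups. Color the groups greedily with $td^2M$ colors so that groups sharing a surviving site receive different colors. Each color defines a partition of $I$. Its classes are the cells of the groups of that color, restricted to $I$, together with $\{\chi\}\times\Sigma$ for each surviving site $\chi$ outside those groups.

Add copies of the partition of $I$ by sites until there are $B$ partitions. At least one copy is added. Every partition has at most $H=dn$ classes, and we pad it with empty classes to exactly $H$. Apply Lemma 11 with
$$k=n+1,\qquad a=\frac1{dt^2\lceil\ln k\rceil},$$
and the prescribed split of $a$ into $\lambda$ and $\tau$. Then $aH\ln k\le n/t^2$.

*Satisfiable formulas.* Take a labeling that satisfies every edge, and select the corresponding item at each surviving site. Within a group, all selected labels have the same projection, so distinct sites fall in distinct cells. Every class thus contains at most one selected item. By Lemma 11,
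$$Hf^*\ge(1-1/t)\,n.\tag{10}$$

*Unsatisfiable formulas.* At most $(|\Sigma|+1)^{tn}$ sets have at most $t$ items per site. By Lemma 13 and a union bound, except with probability
$$2(|\Sigma|+1)^{tn}e^{-\xi Mn}\le2e^{-3n}<0.1,$$
every set $T$ covered by that lemma has at least $s$ items in some sampled cell, for both choices of $(s,\rho)$. Assume this event holds.

Let $|S|\le k$ and let $x$ be feasible for $P(S)$. The set $\{i:x_i>1/t\}$ has fewer than $t$ items in each cell and at each site, so its size is below $n/\ln t$. The set $\{i:x_i>4/t\}$ has fewer than $t/4$ items in each cell and at each site, so its size is below $n/t^2$. All $x_i$ are at most $1$. Also $n\ge1/\varepsilon_0\ge t$, because any single edge can be satisfied. Hence
$$P(S)\le\frac{n+1}t+\frac{4n}{t\ln t}+\frac n{t^2}\le\frac nt\Big(1+\frac6{\ln t}\Big).\tag{11}$$

*Deciding the formula.* Suppose an algorithm has ratio at least $(1+\eta/2)/t$ on these instances. Run it with $\varepsilon=1/(dt^2)$, and compute $P(S)$ for its output by linear programming. If the formula is satisfiable, then (10) and Lemma 11 give, with probability at least $2/3$,
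$$P(S)\ge\frac nt\Big((1+\eta/2)(1-1/t)-\frac2t\Big).$$
For large $t$ this exceeds the bound in (11). We have thus decided 3SAT with bounded error. It remains to choose $t$.

For (a), let $t$ be the largest multiple of four with $B_t\le B$. Then $B<B_{t+4}$, so $\ln B=(1+o(1))t\ln t$ and $\ln\ln B/\ln B=(1+o(1))/t$. Since $t$ is a constant, the reduction takes polynomial time.

For (b), let $t=4\lceil\ln\ln n_0\rceil$ and $B=B_t$. Both $B$ and the alphabet bound are $n_0^{o(1)}$, so the reduction again takes polynomial time. Here
$$R=(2B+2)\,dt^2\lceil\ln k\rceil,\qquad\ln\ln k=O(t).$$
Thus $R\to\infty$ and $\ln R=(1+o(1))t\ln t$, which gives $\ln\ln R/\ln R=(1+o(1))/t$.

In both cases the assumed ratio is at least $(1+\eta/2)/t$ for large $t$. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. □
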